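# Constraint Demotion Without Strata: A Quasi-Polynomial Barrier for Neutral Memoryless Learners

Claude

*Autonomous unpublished manuscript*

A grammar in Optimality Theory is a total ranking of $n$ universal constraints. The Constraint Demotion ('CD') algorithm of Tesar & Smolensky 1993 (henceforth 'T&S') learns any such grammar from at most $n(n-1)/2$ informative examples. Its intermediate hypotheses, however, are stratified hierarchies, which need not be possible grammars. T&S (§4.1) doubt that a learner confined to total rankings could be as efficient, and leave the matter open. At issue is whether a learner can simply move from grammar to grammar, as in the triggering model of Gibson & Wexler 1994 and Niyogi & Berwick 1996.

Later error-driven learners also store more than a ranking. The variant of CD in Boersma 2009 evaluates candidates with total rankings but stores strata. Gradual learners store a number for each constraint (Boersma 2009; Magri 2012, 2016). The learner of Alon, Moran & Moran 2026 proposes total orders, but keeps a record of past evidence. Elizalde & Winkler 2009 study a memoryless sorting process which can take exponentially long, though there each item's correct position is known.

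On-line CD has three properties which make equally good sense for total rankings. It is *memoryless*, it only *demotes*, and it is *neutral*: it pays no attention to the names of the constraints. We determine the efficiency attainable with these properties when the strata are removed and arbitrary randomization is allowed. The best worst-case expected number of errors is
$$n^{\Theta(\log n)}.$$
The upper bound holds against an adversary who watches the learner. The lower bound holds even for examples drawn independently from a fixed, suitably chosen distribution. For neutral demotion learners, then, the doubt of T&S is justified by a superpolynomial margin.

Neutrality is essential to this conclusion. Given one arbitrary fixed list of the constraints, a memoryless demotion learner on total rankings can match CD's bound of $n(n-1)/2$. With $E$ false examples it makes at most $n(n-1)/2+nE$ errors. This is exactly optimal among deterministic learners whose hypotheses are total rankings.

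In §1 we define the problem and state the main theorem. The upper bound is proved in §2 and the lower bound in §3. In §4 we relax neutrality and note what remains open. The Appendix analyzes the non-neutral learner.

## 1. The Learning Problem for Total Rankings

### 1.1 Data and Errors

We assume $n\ge2$ and take logarithms to base 2. Positions in a ranking are numbered from 1, at the top, to $n$. After mark cancellation, a comparison between an observed winner and a competing loser reduces to two sets of constraints (T&S §2.3; Prince 2002).

**(1) Def.** A *pair* $(W,L)$ consists of two disjoint sets: the constraints preferring the winner, and the constraints preferring the loser, with $L\neq\emptyset$. A ranking *accounts for* the pair if its highest member of $W\cup L$ is in $W$. The pair is *true* if the target ranking accounts for it. An *error* is the presentation of a pair that the learner's current ranking does not account for. The currently highest member of $L$ is then the *offender*.

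We call one constraint *better* than another if it is higher in the target.

**(2) Observation.** At an error on a true pair, some constraint below the offender is better than the offender.

Indeed, the best member of $W\cup L$ is in $W$, and all of $W$ is currently below the offender.

Like the bound of T&S, our bounds concern the worst case over constraint systems. One system realizes all pairs. For each $(W,L)$ it has an input with two candidates, one violating each member of $L$ once, the other violating each member of $W$ once.

### 1.2 Learners

**(3) Def.** A *ranking learner* stores a total ranking and nothing else. Its initial ranking may be fixed or random, and is independent of the target. It changes its ranking only at errors, drawing the new one from a distribution determined by the current ranking and the pair.

a. It is a *demotion learner* if $A\gg B$ is reversed only when $A\in L$.

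b. It is *neutral* if renaming the constraints in the current ranking and in the pair renames the distribution of the new ranking in the same way.

No limit is placed on computation. The update may depend in any way on $n$ and on the positions occupied by $W$ and $L$.

### 1.3 The Main Result

**(4) Thm.**

a. There is a neutral demotion learner whose expected number of errors on true pairs is at most
$$2n^3(32n^6)^{\lceil\log n\rceil}=n^{(6+o(1))\log n}.$$
This holds for every target and initial ranking, even if each pair is chosen with knowledge of the learner's history.

b. For every neutral demotion learner there are a target and a distribution on true pairs such that, on independent draws from that distribution, the expected total number of errors is at least
$$n^{(1/16-o(1))\log n}.$$
The $o(1)$ term does not depend on the learner.

In §§2–3 we name the constraints $1,\dots,n$ in target order, so that smaller means better. These names are not available to the learner.

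## 2. The Block Demotion Algorithm

By (2), the offender must move down, but the learner does not know how far. A short move may accomplish nothing. A long move may carry the offender past constraints that belong below it, undoing earlier work. Block Demotion fixes a nested system of boundaries and crosses the major ones very rarely.

### 2.1 An Example

Take the five syllable structure constraints of T&S, and group the positions into blocks.

| Level | Blocks |
|---|---|
| 1 | {1,2}, {3,4}, {5} |
| 2 | {1,2,3,4}, {5} |
| 3 | {1,2,3,4,5} |

Suppose the current ranking is

FILL(Ons) ≫ ONS ≫ −COD ≫ FILL(Nuc) ≫ PARSE,

and the pair has $W=$ {PARSE} and $L=$ {FILL(Ons)}. The offender is at position 1. The learner picks a level at random and moves the offender to the end of its block at that level: usually to position 2, rarely to position 4, and very rarely to position 5.

The last move produces the ranking of T&S's language $L_1$. The other two leave the error uncorrected, but we will see that such moves never lose ground.

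### 2.2 General Statement

Let $h=\lceil\log n\rceil$ and $M=4n^3$. For $0\le k\le h$, the *blocks of level $k$* divide the positions, from the top, into consecutive groups of $2^k$. The last group may be shorter.

**(5) Block Demotion.** At each error:

a. Choose $k\in\{1,\dots,h\}$ with probability $p_k$ proportional to $(2M^2)^{-k}$.

b. Move the offender to the last position of its level-$k$ block. Each constraint it passes moves up by one.

This is a neutral demotion learner. The weights in step a sum to less than 1, so $p_k\ge(2M^2)^{-k}$.

### 2.3 Analysis

**(6) Def.** For $1\le w<n$, *cut $w$* lies between positions $w$ and $w+1$. Its *level* $\lambda(w)$ is the least level at which these positions share a block. Let $r_w$ be the best constraint below the cut, and $t_w$ its position. Put
$$\varphi_w=n(n-r_w)+t_w,\qquad \Phi=\sum_{w=1}^{n-1}M^{\lambda(w)}\varphi_w .$$

Thus $0<\varphi_w\le n^2$ and $0<\Phi\le n^3M^h$. The integer $\varphi_w$ decreases if $r_w$ is replaced by a worse constraint, or if $r_w$ is unchanged and moves up.

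Consider an error on a true pair in which the offender moves from position $i$ to position $j\ge i$. Let $m$ be the lowest position holding a constraint better than the offender. By (2), $m>i$.

**(7) Lemma.** The value $\varphi_w$ can increase only if $m\le w<j$. If $j\ge m$, it decreases for every $w$ with $i\le w<m$.

*Proof.* If $w\ge j$, nothing below the cut changes. If $w<i$, the set below the cut is unchanged. Its best member is not the offender, and so does not move down.

Now let $i\le w<\min(j,m)$. The constraint $r_w$ is better than the offender, so $t_w\le m$. The offender joins the set below the cut, and the constraint at position $w+1$ leaves it. If that constraint is $r_w$, the new best member is worse. Otherwise $r_w$ remains best and does not move down, and it moves up if $j\ge m$. ∎

**(8) Lemma.** At each error on a true pair, $\Phi$ decreases in expectation by at least $\frac12(2M)^{-h}$.

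*Proof.* Let $\ell$ be the least level at which $i$ and $m$ share a block. That block consists of two blocks of level $\ell-1$, separated by a cut $w^*$ of level $\ell$ with $i\le w^*<m$. Apply (7) according to the level $k$ chosen.

- If $k<\ell$, then $j<m$, and $\Phi$ does not increase.
- If $k=\ell$, then $j\ge m$, and $\varphi_{w^*}$ decreases. Every cut with $m\le w<j$ has level below $\ell$. The change in $\Phi$ is at most $-M^\ell+n^3M^{\ell-1}=-\frac34M^\ell$.
- If $k>\ell$, every cut with $m\le w<j$ has level at most $k$. The change is at most $n^3M^k$.

Since $p_kM^k=p_\ell M^\ell(2M)^{\ell-k}$, the expected change is at most
$$p_\ell M^\ell\Big(-\frac34+n^3\sum_{t\ge1}(8n^3)^{-t}\Big)\le-\frac12p_\ell M^\ell\le-\frac12(2M)^{-h}.\qquad∎$$

*Proof of (4a).* Let $T$ be the number of errors. Summing (8) over the first $N$ errors gives
$$\tfrac12(2M)^{-h}\,\mathbb E\min(T,N)\le n^3M^h.$$
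Letting $N\to\infty$, we obtain $\mathbb ET\le2n^3(2M^2)^h$. ∎

## 3. General Neutral Demotion

Fix any neutral demotion learner. We will confront it with a dilemma. If long demotions are much rarer than short ones, the learner makes many errors while waiting for one that it needs. If they are not, it repeatedly overshoots, and each overshoot restarts a smaller learning problem further down. An induction compounds one or the other of these costs across $\Omega(\log n)$ scales.

### 3.1 Full Pairs and Schedules

**(9) Def.** The *full pair at position $i<n$* has as $L$ the single constraint at position $i$, and as $W$ all the constraints below it.

A full pair always causes an error. By (3a), only the offender can move, to some position $J_i\ge i$. By (3b), the distribution of $J_i$ depends only on $i$. Write
$$q_i(j)=\Pr(J_i\ge j).$$
These numbers are all that we will use about the learner's updates.

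**(10) Def.** A *schedule* is a finite list of true pairs. To *run* it is to present, repeatedly, the first pair on the list that the current ranking does not account for. The run ends when there is no such pair.

**(11) Lemma.** If running a schedule produces more than $X$ errors in expectation, so do independent draws from some distribution on its pairs.

*Proof.* Give the $t$-th entry probability proportional to $\varepsilon^t$. From any ranking that fails on some entry, the next error is caused by the first such entry with probability at least $1-\varepsilon$.

Let $T$ be the number of errors in the run, and choose $N$ with $\mathbb E\min(T,N)>X$. The two processes can be coupled to agree through their first $N$ errors, except with probability at most $N\varepsilon$. Independent draws therefore produce at least $\mathbb E\min(T,N)-N^2\varepsilon$ errors in expectation. Take $\varepsilon$ small. ∎

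Choose the target uniformly at random. With constraints named in target order, the initial ranking is then uniformly random. By averaging and (11), it suffices to find a schedule producing many errors from a uniformly random start. A schedule that runs forever with positive probability from some ranking already does this. We may therefore assume that **every run ends with probability 1**.

**(12) Def.** Push$(r,p)$ lists all true pairs $(W,\{y\})$ with $y>r$ and $|W|\ge n-p$, in order of decreasing $|W|$. We write Sink$(c)$ for Push$(c,n)$, and Probe$(i)$ for Push$(i,i)$.

**(13) Lemma.**

a. Any pair presented by Push$(r,p)$ is full. Its offender is the highest constraint $y>r$, among the top $p$ positions, that has a better constraint below it. If there is no such $y$, no pair is presented.

b. Sink$(c)$ presents no pair exactly when constraints $c+1,\dots,n$ occupy positions $c+1,\dots,n$ in order.

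c. Suppose positions $1,\dots,i-1$ hold members of $\{1,\dots,i\}$, and the remaining member $x$ is at a position $\ge v$, where $v>i$. Then Probe$(i)$ presents the full pair at $i$, and its run produces at least $1/q_i(v)$ errors in expectation.

*Proof.* (a) Suppose the ranking fails on a listed pair $(W,\{y\})$. The set $W'$ of constraints below $y$ contains $W$. The pair $(W',\{y\})$ is then also listed, also causes an error, and comes earlier unless $W'=W$. Among full pairs, those at higher positions come first.

(b) By (a), no pair is presented exactly when every $y>c$ lies below all better constraints.

(c) The constraint at position $i$ is the highest one not in $\{1,\dots,i\}$, and $x$ lies below it. So (a) applies. The hypothesis persists at least until a draw with $J_i\ge v$. ∎

### 3.2 Waiting and Overshooting

**(14) Def.** Let $1\le u<v\le n$. A ranking is *loaded on* $[u,v]$ if:

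a. positions $1,\dots,u-1$ hold members of $\{1,\dots,u\}$;

b. the remaining member of $\{1,\dots,u\}$ is at a position $\ge v$; and

c. constraints $u+1,\dots,n$ appear in target order.

The interval $[u,v]$ *yields* $X$ if some concatenation of schedules Push$(r,p)$, all with $r\ge u$, produces at least $X$ errors in expectation from every ranking loaded on $[u,v]$.

In a loaded ranking, positions $u,\dots,v-1$ hold constraints $u+1,\dots,v$. The ranking is therefore loaded on every subinterval with at least two positions. Hence an interval yields whatever such a subinterval yields.

The cost of waiting follows directly from (13c).

**(15) Lemma.** If $u\le i<v$ and $q_i(v)\le1/X$, then $[u,v]$ yields $X$.

The next lemma gives the cost of overshooting.

**(16) Lemma.** Let $i<c$, and suppose $[c+1,v]$ yields $X$ by a schedule $\Sigma$. Start from a ranking whose restriction to $\{1,\dots,c\}$ begins with $i-1$ members of $\{1,\dots,i\}$ and ends with the remaining member $x$. Then the concatenation
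$$\Sigma,\ \text{Sink}(c),\ \text{Probe}(i)$$
produces an expected number of errors at least
$$X\sum_{p=i+1}^{c}\frac{q_i(v)}{q_i(p)}.$$

*Proof.* Let the *place* of $x$ be its position in the restriction to $\{1,\dots,c\}$. Initially its place is $c$. The schedules $\Sigma$ and Sink$(c)$ have only offenders greater than $c$, so they never alter this restriction.

Probe$(i)$ acts only when neither of them has a pair to present. By (13b), constraints $1,\dots,c$ then fill the top $c$ positions, and the others follow in order. If $x$ has place $p>i$, the full pair at $i$ is presented, by (13c). The first $i-1$ places are unaffected. The place of $x$ stays $p$ if $J_i<p$, and becomes $p-1$ if $J_i\ge p$.

The run ends with probability 1, and cannot end while the place of $x$ exceeds $i$. So for each $p=c,c-1,\dots,i+1$ we have $q_i(p)>0$, and exactly one probe changes the place from $p$ to $p-1$. This probe is the first in a sequence of independent draws to satisfy $J_i\ge p$. It therefore satisfies $J_i\ge v$ with probability $q_i(v)/q_i(p)$.

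In that event the offender, a member of $\{1,\dots,c\}$, lands at a position $\ge v$. The other members of $\{1,\dots,c+1\}$ fill positions $1,\dots,c$, and constraints $c+2,\dots,n$ are in order. The ranking is thus loaded on $[c+1,v]$.

Since $\Sigma$ heads the list, a complete run of $\Sigma$ follows, with at least $X$ errors in expectation. These runs are disjoint in time for different $p$, so their contributions add. ∎

### 3.3 Analysis

We now combine the two costs, by a two-parameter induction of the kind familiar from Erdős & Szekeres 1935. Fix an integer $K\ge2$, and put
$$s_t=(K^2+2)2^t-K^2,$$
so that $s_0=2$ and $s_t=2s_{t-1}+K^2$.

**(17) Lemma.** Let $a,b\ge0$ be integers. Every interval $[u,v]$ of $s_{a+b}$ positions has at least one of these properties:

(A) $q_i(v)\le K^{-a}$ for some $i$ with $u\le i<v$;

(B) $[u,v]$ yields $K^b$.

*Proof.* If $a=0$, (A) holds with $i=u$. If $b=0$, (B) holds by (15) with $X=1$.

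Otherwise we use induction on $a+b$. Divide $[u,v]$ into an upper part $[u,e]$, a middle part $[e+1,c]$, and a lower part $[c+1,v]$. The middle part has $K^2$ positions, and the others have $s_{a+b-1}$ each. Assume that (A) fails for $[u,v]$.

Apply the induction hypothesis to the lower part with parameters $(a,b-1)$. Property (A) there would imply (A) for $[u,v]$. So the lower part yields $K^{b-1}$.

Apply it to the upper part with parameters $(a-1,b)$. If the upper part yields $K^b$, we are done. Otherwise some $i$ with $u\le i<e$ has $q_i(e)\le K^{-(a-1)}$. Since (A) fails, $q_i(v)>K^{-a}$. For each of the $K^2$ positions $p$ in the middle part, therefore,
$$\frac{q_i(v)}{q_i(p)}\ge\frac{q_i(v)}{q_i(e)}>\frac1K .$$

Every ranking loaded on $[u,v]$ meets the starting condition of (16) for these $i$ and $c$. The schedule of (16) has the form required by (14), and produces at least $K^{b-1}\cdot K^2\cdot K^{-1}=K^b$ errors in expectation. ∎

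It remains to reach a loaded ranking from a random start.

*Proof of (4b).* For large $n$, let $a$ be the largest integer with $2+a(16^a+4^a)\le n$. Then $a=(\frac14-o(1))\log n$. Put
$$K=2^a,\qquad S=s_{2a}=16^a+4^a,\qquad c_t=2+tS\quad(0\le t\le a).$$
By (17) with $b=a$, together with (15), every interval of $S$ positions yields $K^a$.

Suppose first that $q_1(c_a)\le K^{-a}$. With probability $1/n$, constraint 1 starts at the bottom. In that event Probe$(1)$ produces at least $K^a$ errors in expectation, by (13c).

Suppose instead that $q_1(c_a)>K^{-a}$. Then some $t<a$ has $q_1(c_{t+1})/q_1(c_t)\ge1/K$. With probability $1/c_t\ge1/n$, constraint 1 starts lowest among $1,\dots,c_t$. In that event (16) applies with $i=1$, $c=c_t$, $v=c_{t+1}$ and $X=K^a$. Its term $p=c$ alone contributes at least $K^{a-1}$.

In either case some schedule produces at least $2^{a(a-1)}/n$ errors in expectation from a uniformly random start. By averaging and (11), some target and some fixed distribution produce at least half as many. This is $n^{(1/16-o(1))\log n}$. ∎

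## 4. Consequences and Extensions

### 4.1 Classes of Constraints

A learner might treat markedness constraints differently from faithfulness constraints. Distinctions of this size do not remove the barrier.

**(18) Cor.** Suppose a demotion learner satisfies (3b) for all renamings within some set of $m$ constraints. Then for some target and some fixed distribution on true pairs, it makes at least $m^{(1/16-o(1))\log m}$ errors in expectation.

*Proof.* Let the target put these $m$ constraints on top, in uniformly random order, and the others below them in a fixed order. Place Sink$(m)$ at the head of the schedule. We may assume that it always finishes, since otherwise the expected number of errors is infinite.

Sink$(m)$ does not alter the relative order of the $m$ constraints. Later entries act only when the other constraints are at the bottom in order. In such rankings, the landing position $J_i$ for a full pair at $i<m$ has a distribution depending only on $i$.

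Take the schedule constructed in §3 for $m$ constraints with landing positions $\min(J_i,m)$. Add the other $n-m$ constraints to each $W$, and append the result to Sink$(m)$. The relative order of the $m$ constraints starts uniform and evolves exactly as in §3. Averaging and (11) finish the proof. ∎

A demotion learner with polynomially many errors therefore cannot treat alike any set of more than $2^{O(\sqrt{\log n})}$ constraints.

### 4.2 A Fixed Reference Order

Now let the constraints carry distinct indices $1,\dots,n$, assigned arbitrarily and unrelated to the target. Any ranking divides into *stretches*: maximal consecutive sequences of constraints with increasing indices. These can do the work of strata, and they need not be stored.

**(19) Stretch Demotion.** At each error, divide the current ranking into stretches. Move the offender into the next stretch, at the point determined by its index, creating a new last stretch if necessary.

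For example, index the syllable structure constraints in the order ONS, −COD, PARSE, FILL(Nuc), FILL(Ons), and begin with that ranking. An error with offender PARSE gives

ONS, −COD, FILL(Nuc), FILL(Ons) | PARSE.

An error with offender FILL(Ons) then gives the ranking of $L_1$:

ONS, −COD, FILL(Nuc) | PARSE, FILL(Ons).

**(20) Thm.** Suppose at most $E$ presentations are of false pairs.

a. Started from the index order, Stretch Demotion makes at most $n(n-1)/2+nE$ errors.

b. Started from any ranking, it makes at most $n(n-1)+nE$ errors.

c. Every deterministic learner whose hypotheses are total rankings can be forced to make $n(n-1)/2+nE$ errors, even if it has unlimited memory and knows $E$.

The proof is in the Appendix. Memoryless demotion can thus combine any two of the following, but not all three: neutrality, confinement to total rankings, and a polynomial error bound. CD gives up the second, Block Demotion the third, and Stretch Demotion the first.

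### 4.3 Limits of the Lower Bound

The proof of (4b) uses the demotion property only on full pairs. It therefore also covers neutral ranking learners that promote on other pairs. It does not cover learners that answer a full pair by reordering constraints other than the offender, or that keep additional memory. Whether some neutral randomized ranking learner with unrestricted updates makes polynomially many errors is left open.

The distributions in (11) are highly skewed, and the constraint system is a worst case. The theorem rules out a general guarantee like that of T&S. It makes no claim about the speed of learning in a particular natural system.

## Appendix. Proof of Theorem (20)

### A.1 The Upper Bounds

The count builds on the idea, from the analysis of CD, that the $k$-th best constraint need fall at most $k-1$ levels. Boersma 2009 applies that idea to demotion by single steps, and Magri 2012, 2016 to arbitrary starting values and noisy data. Here we must also account for levels that are lost because only the ranking is stored.

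Write $\iota(C)$ for the index of $C$. A *placement* gives each constraint a value $p(C)=\iota(C)+n\ell(C)$, with an integer *level* $\ell(C)\ge0$. It represents the ranking in which smaller values are higher.

A placement is *tight* if its least value is at most $n$ and successive values differ by less than $n$. In a tight placement the first level is 0, and the level rises by one exactly where the index falls. Each ranking thus has a unique tight placement, whose levels number its stretches.

If a placement is not tight, there is an integer $g\ge0$ such that no value lies in $(g,g+n]$ and some value exceeds $g+n$. A *compression* subtracts $n$ from all values exceeding $g+n$. It preserves the ranking. One step of (19) amounts to adding $n$ to the offender's value in the tight placement, and then compressing until the placement is tight again.

Let the target be $C_1\gg\dots\gg C_n$. Taking the empty maximum to be 0, define
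$$\delta_k=p(C_k)-\max_{j<k}p(C_j),\qquad d_k=\max\big(0,\lceil\delta_k/n\rceil-1\big),\qquad D=\sum_kd_k .$$
Since $\delta_k\le n(1+d_k)$, we have $p(C_k)\le n(k+D)$, and hence $\ell(C_k)\le k-1+D$. Therefore
$$\Psi=\frac{n(n-1)}2+nD-\sum_k\ell(C_k)\ \ge\ 0 .$$

*Adding $n$ to $p(C_k)$.* The sum of the levels rises by 1, and no $\delta_j$ with $j\ne k$ increases. If the pair is true, (2) gives $\delta_k<0$ beforehand, so $d_k=0$ afterwards. If it is false, $d_k$ rises by at most 1. The change in $\Psi$ is at most $-1$ in the first case, and at most $n-1$ in the second.

*Compressing.* The ranking is preserved, so each negative $\delta_j$ stays negative. A positive $\delta_j$ cannot increase: the value of $C_j$ exceeds those of all better constraints, and so is reduced whenever one of theirs is.

Let $C_k$ be the best constraint whose value is reduced. All better constraints have values at most $g$. So $\delta_k$ exceeds $n$ and falls by exactly $n$, and $D$ falls by at least 1. The sum of the levels falls by at most $n$. Hence $\Psi$ does not increase.

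The number of errors is therefore at most the initial value of $\Psi$ plus $nE$. For the index order, $D$ and all levels are 0, which proves (20a).

For an arbitrary start, let $z\le n-1$ be the greatest level in the tight placement. The positive $\delta_k$ sum to the greatest value, which is at most $n(z+1)$, and each satisfies $d_k<\delta_k/n$. So $D\le z$. Every level from 0 to $z$ is occupied, and consequently
$$nD-\sum_k\ell(C_k)\le\sum_{t=1}^{z}(n-t)\le\frac{n(n-1)}2 .$$
This proves (20b). ∎

### A.2 The Lower Bound

The first phase uses a pigeonhole count like that of Alon, Moran & Moran 2026 for false pairwise counterexamples. Present the current full pair at position 1, a total of $n(E+1)-1$ times. Some constraint is the offender at most $E$ times. Put it first in the target. Every pair presented with another offender is then true.

Next let $R$ be the set of constraints not yet placed in the target. Present $|R|-1$ pairs, each having as $L$ the learner's currently highest member of $R$, and as $W$ the rest of $R$. Some member of $R$ is never the offender in this phase. Put it next in the target, which makes all these pairs true. Repeat until the target is complete.

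Every presentation is an error, and at most $E$ are false. Since the learner is deterministic, the sequence and the target can be fixed in advance. The number of errors is
$$n(E+1)-1+\frac{(n-1)(n-2)}2=\frac{n(n-1)}2+nE .\qquad∎$$
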